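# Relatively Enlarged Inclusion of Subdifferentials

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study proper lower semicontinuous functions $f$ and $g$ on a Banach space such that each subgradient $x^*$ of $f$, for a trustworthy subdifferential, lies within $\gamma+\theta\|x^*\|$ of the subdifferential of $g$ at the same point. For $\theta=0$ and $g$ subdifferentially and directionally stable, Thibault and Zagrodny proved that $f-g$ is $\gamma$-Lipschitz. For the same functions $g$ and small $\theta>0$, we prove an approximate one-sided estimate which implies their result. If $g$ also satisfies a local condition, met by convex functions and their locally Lipschitz perturbations, then the effective domains coincide for every $\theta<1$. The Lipschitz inequality then holds at each pair of points up to an error that vanishes with $\theta$, uniformly in $f$. For $g$ convex on the whole space and subdifferentiable at one of the two points, the error is explicit and of order $\sqrt\theta$. The range $\theta<1$ and the order $\sqrt\theta$ are optimal, and the local condition cannot be omitted.

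## 1 Introduction

By a theorem of Rockafellar [11], a proper lower semicontinuous convex function on a Banach space $E$ is determined, up to a constant, by its subdifferential. Poliquin [10] obtained a local analogue for primal lower nice functions in finite dimensions. Thibault and Zagrodny [12] then made Rockafellar's theorem quantitative. For lower semicontinuous functions on an open convex set $X$, with $g$ convex, they showed that

$$\partial f(x)\subset\partial g(x)+\gamma\mathbb B\quad\text{for all }x\in X \tag{1.1}$$

forces $\operatorname{dom}f=\operatorname{dom}g$ and

$$|(f-g)(u)-(f-g)(v)|\le\gamma\|u-v\|\quad\text{for all }u,v\in\operatorname{dom}g. \tag{1.2}$$

In [13, Theorem 4.1] they proved the same for every *subdifferentially and directionally stable* (sds) function $g$.

Later work has mostly widened the class of functions $g$. Essentially directionally smooth functions are treated in [14]. Lassonde [9] extended the case $\gamma=0$ of [13] to his class $\mathrm{Lsc}^{\natural\natural}$, and to larger classes under continuity assumptions on $f$ along segments. Ivanov, Konstantinov and Zlateva [6] proved the local determination of primal lower regular functions in any Banach space. In a related direction, functions are compared through their slopes in [2, 7, 15].

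Here we weaken the inclusion itself. Condition (1.1) demands the same absolute accuracy of all subgradients, however large they are. It already fails for $f=2g$ when $g$ is convex and not Lipschitz on its domain. We replace it by

$$\operatorname{dist}\big(x^*,\partial g(x)\big)\le\gamma+\theta\|x^*\|\quad\text{for all }x\in X,\ x^*\in\partial f(x). \tag{1.3}$$

This is a nonlinear counterpart of the relative bounds of linear perturbation theory [8]. To our knowledge, its integration has not been studied. The argument of [13] does not apply, because the mean value theorem gives no bound on the norms of the subgradients it produces.

Our main result, Theorem 4.1, is most explicit when $X=E$ and $g$ is convex. Suppose that (1.3) holds, say for the Clarke subdifferential, with $\theta<1$ and any proper lower semicontinuous $f$. Then $\operatorname{dom}f=\operatorname{dom}g$ and

$$|(f-g)(u)-(f-g)(v)|\le\frac1{1-\theta}\Big(\sqrt{(\gamma+\theta s)\|u-v\|}+\sqrt{2\theta D}\Big)^2 \tag{1.4}$$

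for all $v\in\operatorname{dom}\partial g$ and $u\in\operatorname{dom}g$, where

$$s=\operatorname{dist}(0,\partial g(v)),\qquad D=g(u)-g(v)+s\|u-v\|.$$

For $\theta=0$ the right side is $\gamma\|u-v\|$.

The theorem also gives an estimate for every sds function and small $\theta$, from which the implication (1.1) ⇒ (1.2) of [13] follows. Equality of the domains can fail for an sds function as soon as $\theta>0$. We show that it holds for all $\theta<1$ under a local condition that we call *convexity at large slopes*. The gain lies in the case $\theta>0$; we do not claim to recover all the results of [9, 14] for $\theta=0$.

Section 2 gathers the variational tools, and Section 3 describes the two classes of functions involved. Section 4 contains the theorem and the examples showing its sharpness.

## 2 Preliminaries

In what follows $E$ is a real Banach space and $X\subset E$ is nonempty, open and convex. We write $\mathbb B$ for the closed unit ball of $E$ or $E^*$, and $B(x,r)$, $B[x,r]$ for open and closed balls, with $B(x,\infty)=E$. Functions take values in $\mathbb R\cup\{+\infty\}$, and "lsc" means lower semicontinuous. The notation $y\to_f x$ means that $y\to x$ and $f(y)\to f(x)$. The distance to the empty set is $+\infty$.

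All subdifferential operators are empty outside the effective domain. As in [13], a *presubdifferential* $\partial$ is local, agrees with the convex subdifferential on convex functions, contains $0$ at local minimizers, and satisfies

$$\partial(\varphi+f)(x)\subset\partial\varphi(x)+\hat\partial f(x)$$

for $\varphi$ convex continuous and $f$ lsc near $x$. Here $\hat\partial f(x)$ is the set of weak-star limits of sequences $x_n^*\in\partial f(x_n)$ with $x_n\to_f x$.

Zagrodny's mean value theorem ([16], see [13, Theorem 2.1]) holds for any presubdifferential. For $g$ lsc on $X$ and distinct $y,w\in\operatorname{dom}g$, it gives $x_n\to x_0\in[y,w[$ and $z_n^*\in\partial g(x_n)$ with

$$\liminf_{n\to\infty}\langle z_n^*,w-x_n\rangle\ge\frac{\|w-x_0\|}{\|w-y\|}\,\big(g(w)-g(y)\big). \tag{2.1}$$

Since (1.3) involves $\|x^*\|$, we need a rule in the norm topology for $f$. We call an operator $\partial_1$ *trustworthy* if it has the following property.

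**(P)** If $f$ is lsc near $x\in\operatorname{dom}f$, $\varphi\colon E\to\mathbb R$ is convex and Lipschitz, and $f+\varphi$ has a local minimum at $x$, then there are $x_n\to_f x$, $y_n\to x$, $x_n^*\in\partial_1f(x_n)$ and $y_n^*\in\partial\varphi(y_n)$ with $\|x_n^*+y_n^*\|\to0$.

Examples are the Clarke subdifferential in any Banach space [1], the Fréchet subdifferential in Asplund spaces [5], and the proximal subdifferential in Hilbert spaces [3]. By the axioms above, $\hat\partial$ is trustworthy for every presubdifferential $\partial$.

*From now on, $\partial_1$ is trustworthy and $\partial_2$ is a presubdifferential.*

We use Ekeland's principle [4] in the following form. Let $\psi$ be lsc and bounded below on a complete metric space, let $\psi(x_0)<+\infty$, and let $\sigma>0$. Then some point $x$ with $\psi(x)+\sigma d(x,x_0)\le\psi(x_0)$ minimizes $\psi+\sigma d(\cdot,x)$.

***Lemma 2.1*** *Let $\psi$ be lsc and bounded below on $B[u,r]$, with $\psi(u)<+\infty$. There are points $a_k$ minimizing $\psi+k\|\cdot-a_k\|$ on $B[u,r]$ such that $k\|a_k-u\|\to0$ and $\psi(a_k)\to\psi(u)$.*

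**Proof** Ekeland's principle gives such minimizers with $\psi(a_k)+k\|a_k-u\|\le\psi(u)$. Hence $a_k\to u$, and both limits follow from lower semicontinuity. ∎

Applying (P), or the presubdifferential axioms, at $a_k$ gives the usual *density property*: for $i=1,2$ and $u\in\operatorname{dom}\psi$, there are $u_n\in\operatorname{dom}\partial_i\psi$ with $u_n\to_\psi u$.

The next lemma turns a relative error in the subgradient into an error in the direction. It is a variant of Subbotin's theorem and of the Clarke–Ledyaev mean value inequality (see [3, Chapter 3]).

***Lemma 2.2*** *Let $f$ be lsc near $x_0\in\operatorname{dom}f$, and let $e\in E$, $m\in\mathbb R$, $\theta\ge0$. Assume that $\langle x^*,e\rangle\le m+\theta\|x^*\|$ for all $x$ near $x_0$ and $x^*\in\partial_1f(x)$. Then, given $\varepsilon>0$, for every sufficiently small $t>0$ there is $y$ with*

$$\|y-x_0-te\|\le(\theta+\varepsilon)t,\qquad f(y)\le f(x_0)+(m+\varepsilon)t.$$

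**Proof** We may suppose that $x_0=0$ and $f(0)=0$. Choose $r>0$ such that on $r\mathbb B$ the assumption holds, $f$ is lsc and $f\ge-1$. Let $t>0$ satisfy $t(\|e\|+\theta+\varepsilon)<r$. Put $m'=m+\varepsilon$, $N=(1+|m'|t)/(\varepsilon t)$ and

$$\varphi(x)=\min_{0\le\tau\le t}\big\{-m'\tau+N(\|x-\tau e\|-\theta\tau)^+\big\}.$$

This function is convex and Lipschitz, and $\varphi(0)\le0$. Fix $\sigma>0$ with $2\sigma(\|e\|+\theta)<\varepsilon$. By Ekeland's principle, some $x$ with $f(x)+\varphi(x)\le0$ minimizes $f+\varphi+\sigma\|\cdot-x\|$ on $r\mathbb B$. Any $\tau$ attaining the minimum in $\varphi(x)$ satisfies

$$f(x)\le m'\tau,\qquad\|x-\tau e\|\le\theta\tau+\varepsilon t.$$

In particular $\|x\|<r$. If $\tau=t$ attains the minimum, we take $y=x$.

Suppose it does not. Property (P) gives $x_n,y_n\to x$, $x_n^*\in\partial_1f(x_n)$ and $\xi_n\in\partial\varphi(y_n)$ with $\|x_n^*+\xi_n\|\le2\sigma$. By continuity, for large $n$ the minimum in $\varphi(y_n)$ is attained at some $\tau_n<t$. Testing with $\tau_n+\lambda$, we obtain

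$$\varphi\big(y_n+\lambda(e+\theta z)\big)\le\varphi(y_n)-m'\lambda$$

for $z\in\mathbb B$ and small $\lambda>0$. Thus $\langle\xi_n,e\rangle+\theta\|\xi_n\|\le-m'$, and so

$$\langle x_n^*,e\rangle\ge m'+\theta\|x_n^*\|-2\sigma(\|e\|+\theta)>m+\theta\|x_n^*\|.$$

This contradicts the assumption. ∎

***Lemma 2.3*** *Let $f$ be lsc on $U=B(v,R)$, where $0<R\le\infty$, and let $m\ge0$, $\theta\in[0,1[$. Assume that*

$$\langle x^*,v-x\rangle\le(m+\theta\|x^*\|)\|v-x\|\quad\text{for all }x\in U,\ x^*\in\partial_1f(x).$$

*Then $f(v)\le f(x)+\frac m{1-\theta}\|x-v\|$ for all $x\in U$.*

**Proof** Fix $x_0\in U\cap\operatorname{dom}f$ and $L>m/(1-\theta)$. Choose $\varepsilon>0$ such that $\sigma:=1-\theta-2\varepsilon>0$ and $m+\varepsilon\le L\sigma$. The set

$$C=\{x\in B[v,\|x_0-v\|]:\ f(x)+L\|x-v\|\le f(x_0)+L\|x_0-v\|\}$$

is nonempty and closed. Ekeland's principle gives $a\in C$ with

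$$\|y-v\|\ge\|a-v\|-\tfrac\sigma3\|y-a\|\quad\text{for all }y\in C. \tag{2.2}$$

Suppose that $a\ne v$, and put $e=(v-a)/\|v-a\|$. For $x$ near $a$ and $x^*\in\partial_1f(x)$ we have $\langle x^*,e\rangle\le m+(\theta+\varepsilon)\|x^*\|$. Lemma 2.2 gives $t\in\,]0,\|v-a\|[$ and $y$ with

$$\|y-a-te\|\le(\theta+2\varepsilon)t,\qquad f(y)\le f(a)+L\sigma t.$$

Then $\|y-v\|\le\|a-v\|-\sigma t$, so $y\in C$. Since $\|y-a\|\le2t$, this contradicts (2.2). Hence $v\in C$, and it remains to let $L\downarrow m/(1-\theta)$. ∎

For a function $\psi$ on $U$, its *global slope* at $x\in\operatorname{dom}\psi$ is

$$S\psi(x)=\sup_{y\in U\setminus\{x\}}\frac{(\psi(x)-\psi(y))^+}{\|x-y\|}.$$

We set $S\psi=+\infty$ outside $\operatorname{dom}\psi$. The last lemma is a form of the comparison principle for global slopes [7, 15]. We prove the version that we need.

***Lemma 2.4*** *Let $F,G$ be lsc on $U=B(v,R)$, with $F(v)=G(v)=0$. Assume that $G\ge a\|\cdot-v\|$ and $F\ge-b\|\cdot-v\|$ for some $a,b>0$. Let $u\in\operatorname{dom}G$ be such that $C=\{x\in U:G(x)\le G(u)\}$ is closed in $E$. If $c>0$ and $SF\le c\,SG$ on $C\setminus\{v\}$, then $F(u)\le c\,G(u)$.*

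**Proof** For $N>b$, put $F_N(x)=\inf_{y\in U}\{F(y)+N\|x-y\|\}$. This is the largest $N$-Lipschitz minorant of $F$ on $U$. We have $F_N(v)=0$, and $F_N\uparrow F$ as $N\to\infty$.

Moreover $SF_N(x)\le SF(x)$. This is clear if $SF(x)\ge N$. Otherwise $F(x)-SF(x)\|\cdot-x\|$ is an $N$-Lipschitz minorant of $F$, hence of $F_N$, and the inequality follows.

Fix $c'>c$ and $0<\varepsilon<(c'-c)a$. The function $\Phi=c'G-F_N$ is lsc and bounded below on the bounded set $C$. So some $x\in C$ with $\Phi(x)\le\Phi(u)$ minimizes $\Phi+\varepsilon\|\cdot-x\|$ on $C$. Every $y\in U$ with $G(y)<G(x)$ lies in $C$, whence

$$c'\,SG(x)\le SF_N(x)+\varepsilon<+\infty.$$

If $x\neq v$, this gives $(c'-c)SG(x)\le\varepsilon$, whereas $SG(x)\ge G(x)/\|x-v\|\ge a$. Therefore $x=v$ and $F_N(u)\le c'G(u)$. Let $N\to\infty$ and $c'\downarrow c$. ∎

## 3 Segmentwise Stability and Convexity at Large Slopes

Let $g$ be proper and lsc on $X$. According to [13, Definition 3.1], $g$ is *sds* if the following hold for all $v\in\operatorname{dom}\partial_2g$ and $u\in\operatorname{dom}g$ with $u\ne v$:

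(i) the restriction of $g$ to $[v,u]$ is finite and continuous;

(ii) for each $y\in[v,u[$, the directional derivative $g'(y;u-v)$ exists in $[-\infty,+\infty[$;

(iii) given $y\in[v,u[$ and $\varepsilon>0$, every $w\in\,]y,u[$ close enough to $y$ satisfies

$$\liminf_{n\to\infty}\langle z_n^*,w-x_n\rangle\le g'(y;w-x_0)+\varepsilon\|w-x_0\|$$

whenever $z_n^*\in\partial_2g(x_n)$ and $x_n\to x_0\in[y,w[$.

Only an integrated form of these conditions will be needed. For a set-valued map $T\colon X\rightrightarrows E^*$, put

$$T^\natural(y;e)=\inf_{\alpha>0}\ \inf_{r>0}\ \sup\big\{\langle z^*,e+\alpha(y-x)\rangle:\ x\in X\cap B(y,r),\ z^*\in T(x)\big\}.$$

This regularization is due to Lassonde [9].

***Lemma 3.1*** *Let $b>0$ and $x(t)=v+te\in X$ for $t\in[0,b]$. Assume that $p(t):=T^\natural(x(t);e)<+\infty$ on $[0,b]$. Then $p$ is upper semicontinuous. Further, for every continuous real function $m>p$ there are $r,A>0$ such that, for all $t\in[0,b]$, we have $B(x(t),r)\subset X$ and*

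$$\langle z^*,e\rangle\le m(t)+A\|x-x(t)\|\,\|z^*\|\quad\text{for }x\in B(x(t),r),\ z^*\in T(x). \tag{3.1}$$

**Proof** Fix $t_0$ and a real $q>p(t_0)$. Choose $\alpha,r_0>0$ with $B(x(t_0),2r_0)\subset X$ and $\langle z^*,e+\alpha(x(t_0)-x)\rangle\le q$ for $x$ in that ball and $z^*\in T(x)$. With $\lambda=1+\alpha(t_0-t)$ we have

$$e+\alpha(x(t_0)-x)=\lambda e+\alpha(x(t)-x).$$

So for $t$ near $t_0$ we have $\lambda\ge1/2$ and

$$\langle z^*,e+\lambda^{-1}\alpha(x(t)-x)\rangle\le q/\lambda\quad\text{for }x\in B(x(t),r_0),\ z^*\in T(x).$$

In particular $p(t)\le q/\lambda$, which proves upper semicontinuity. If we take $q<m(t_0)$, the same inequality gives (3.1) for $t$ near $t_0$, with $r=r_0$ and $A=2\alpha$. We conclude by compactness of $[0,b]$. ∎

***Definition 3.1*** The function $g$ is *segmentwise stable* if the following holds for all $v\in\operatorname{dom}\partial_2g$ and $u\in\operatorname{dom}g$ with $u\ne v$. Put $e=u-v$, $x(t)=v+te$ and $p(t)=(\partial_2g)^\natural(x(t);e)$. Then (i) holds, $p<+\infty$ on $[0,1[$, and

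$$\int_0^bp(t)\,dt\le g(x(b))-g(v)\quad\text{for all }b\in\,]0,1[.$$

***Proposition 3.1*** *Every sds function is segmentwise stable.*

**Proof** Let $y=x(t)$ with $t<1$. Apply (iii) with $x_0=y$ and $w=y+\alpha^{-1}e$, where $\alpha$ is large. Since $\alpha(w-x)=e+\alpha(y-x)$ and $\varepsilon$ is arbitrary, we get $p(t)\le g'(y;e)<+\infty$. Comparing (iii) with (2.1) shows also that $g'(y;e)>-\infty$.

By Lemma 3.1, $p$ is upper semicontinuous, and hence bounded above, on $[0,b]$. If its integral is $-\infty$, there is nothing to prove. Otherwise the function $t\mapsto g(x(t))-\int_0^tp$ is continuous on $[0,b]$. Its lower right Dini derivative is nonnegative on $[0,b[$, by the upper semicontinuity of $p$ and the inequalities above. It is therefore nondecreasing. ∎

The functions of Lassonde's class $\mathrm{Lsc}^{\natural\natural}$ are also segmentwise stable, for instance for the Clarke subdifferential. Indeed, by [9, Fact 3.3 and Proposition 4.1], the function $t\mapsto g(x(t))$ is then continuous on $[0,1]$ and locally Lipschitz on $]0,1[$, with lower right Dini derivative $p<+\infty$.

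The second property allows the subgradient inequality to fail, provided that the defect is small compared with large subgradients.

***Definition 3.2*** The function $g$ is *convex at large slopes* (*cls*) at $a\in X$ if for every $\kappa>0$ there are $\rho\ge0$ and a neighborhood $U\subset X$ of $a$ such that

$$g(x)+\langle z^*,y-x\rangle\le g(y)+(\rho+\kappa\|z^*\|)\|y-x\| \tag{3.2}$$

for all $x,y\in U$ and $z^*\in\partial_2g(x)$.

No smallness is required of $\rho$.

***Proposition 3.2*** *A convex function $g$ is cls at every point of $X$. If $\partial_2g$ is contained in the Clarke subdifferential, then $g$ is cls at $a$ whenever $g=g_1+g_2$, where $g_2$ is locally Lipschitz and the lsc function $g_1$ is of one of the following types:*

(a) *convex;*

(b) *approximate convex at each point of its domain, with $a\in\operatorname{dom}g_1$;*

(c) *primal lower regular at $a$.*

**Proof** For a convex function, (3.2) holds with $\rho=0$. In case (b), it holds for the Clarke subgradients of $g_1$ by [13, (3.14)]. In case (c), the definition [6] says that

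$$g_1(x)+\langle z^*,y-x\rangle\le g_1(y)+c(1+\|z^*\|)\|y-x\|^2$$

for some $c>0$, all $x,y$ near $a$, and all Clarke subgradients $z^*$ of $g_1$ at $x$. This gives (3.2) for $g_1$ on a small ball.

Let $k$ be a Lipschitz constant of $g_2$ near $a$. By the sum rule [1, Theorem 2.9.8], each Clarke subgradient of $g$ is within $k$ of one of $g_1$. So (3.2) passes to $g$ with $\rho+(2+\kappa)k$ in place of $\rho$. ∎

In particular, the functions of Propositions 3.2, 3.3, 3.5 and Corollary 3.1 of [13] are segmentwise stable, and are cls at each point of their domain.

## 4 $(\gamma,\theta)$-Inclusion of Subdifferentials

Let $g$ be proper and lsc on $X$. For $\gamma,\theta\ge0$, denote by $\mathcal F(\gamma,\theta)$ the set of proper lsc functions $f$ on $X$ such that

$$\operatorname{dist}\big(x^*,\partial_2g(x)\big)\le\gamma+\theta\|x^*\|\quad\text{for all }x\in X,\ x^*\in\partial_1f(x). \tag{4.1}$$

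This set increases with $\theta$. Its members satisfy $\varnothing\ne\operatorname{dom}\partial_1f\subset\operatorname{dom}\partial_2g$.

***Theorem 4.1*** *Let $\partial_1$ be trustworthy, let $\partial_2$ be a presubdifferential, let $g$ be proper and lsc on $X$, and let $\gamma\ge0$.*

(a) *Assume that $g$ is segmentwise stable, for instance sds. For all $v\in\operatorname{dom}\partial_2g$, $u\in\operatorname{dom}g$ and $\varepsilon>0$, there is $\theta>0$ such that every $f\in\mathcal F(\gamma,\theta)$ satisfies*

$$\inf_{B(u,\varepsilon)\cap X}f\le f(v)+g(u)-g(v)+\gamma\|u-v\|+\varepsilon.$$

(b) *Assume that $\operatorname{dom}g$ is connected and that $g$ is cls at each of its points. Then $\operatorname{dom}g\subset\operatorname{dom}f$ for every $\theta<1$ and $f\in\mathcal F(\gamma,\theta)$. The domains are equal if $g$ is cls at each point of $X$.*

(c) *Assume that $g$ is segmentwise stable and is cls at each point of $\operatorname{dom}g$. Then* (b) *applies. Moreover, for all $u,v\in\operatorname{dom}g$ and $\varepsilon>0$, there is $\theta\in\,]0,1[$ such that every $f\in\mathcal F(\gamma,\theta)$ satisfies*

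$$|(f-g)(u)-(f-g)(v)|\le\gamma\|u-v\|+\varepsilon.$$

(d) *Assume that $X=E$ and $g$ is convex. For every $\theta<1$ and $f\in\mathcal F(\gamma,\theta)$, we have $\operatorname{dom}f=\operatorname{dom}g$, and* (1.4) *holds for all $v\in\operatorname{dom}\partial g$ and $u\in\operatorname{dom}g$.*

The proof rests on two propositions. In the first, we add the same multiple of $\|\cdot-v\|$ to both functions and compare their slopes. Creating a sharp minimum in this way is an idea used in [6] for primal lower regular functions with an exact inclusion. Here the multiple is a free parameter, which balances the absolute error against the relative one.

***Proposition 4.1*** *Let $f,g$ be proper and lsc on $U=B(v,R)$, where $0<R\le\infty$. Let $\gamma,s\ge0$ and $\theta\in[0,1[$. Assume that $g(v)<+\infty$, that $g\ge g(v)-s\|\cdot-v\|$ on $U$, and that*

$$g(x)+\langle x^*,y-x\rangle\le g(y)+(\gamma+\theta\|x^*\|)\|y-x\| \tag{4.2}$$

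*for all $x,y\in U$ and $x^*\in\partial_1f(x)$. Put $\ell=(s+\gamma)/(1-\theta)$. Then $f(v)$ is finite and*

$$f\ge f(v)-\ell\|\cdot-v\|\quad\text{on }U. \tag{4.3}$$

*For $K>s$, put*

$$\mu=\frac{\gamma+\theta K}{K-s},\qquad F=f-f(v)+K\|\cdot-v\|,\qquad G=g-g(v)+K\|\cdot-v\|.$$

*Then the following hold for $u\in U$.*

(a) *If $R=\infty$, or if $K\ge\ell$ and $2G(u)<(K-s)R$, then $F(u)\le\frac{1+\mu}{1-\theta}G(u)$.*

(b) *If $K>\ell$ and $F(u)<(K-\ell)R$, then $\mu<1$ and $G(u)\le\frac{1+\theta}{1-\mu}F(u)$.*

(c) *The sets $\operatorname{dom}f$ and $\operatorname{dom}g$ have the same intersection with $B(v,R/2)$.*

**Proof** Taking $y=v$ in (4.2), we see that Lemma 2.3 applies with $m=s+\gamma$. This gives (4.3) and the finiteness of $f(v)$. We then have

$$G\ge(K-s)\|\cdot-v\|,\qquad F\ge(K-\ell)\|\cdot-v\|,\qquad K-\ell=\frac{(1-\mu)(K-s)}{1-\theta}. \tag{4.4}$$

For $x\ne v$ the first inequality gives $SG(x)\ge K-s$. Hence, when this slope is finite,

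$$\gamma+\theta K\le\mu\,SG(x). \tag{4.5}$$

(a) We may suppose that $G(u)<+\infty$. By (4.4), the set $C=\{G\le G(u)\}$ lies in a closed ball contained in $U$, so it is closed in $E$. By Lemma 2.4 and (4.5), it suffices to prove that

$$(1-\theta)SF(w)\le SG(w)+\gamma+\theta K \tag{4.6}$$

for every $w\in C$ with $SG(w)<+\infty$. Fix such a $w$, and take $L$ and $\varepsilon>0$ with

$$(1-\theta)L>SG(w)+\gamma+\theta K+2\varepsilon. \tag{4.7}$$

Put $\Psi=F+L\|\cdot-w\|$. We claim that $\Psi\ge F(w)$ on $U$. This means that $SF(w)\le L$, and so it implies (4.6).

Suppose instead that $\Psi(x_0)<F(w)$ for some $x_0$. Replacing $x_0$ by $v$ if necessary, we may assume that $\Psi(x_0)\le\Psi(v)=L\|v-w\|$. Since $L>\ell-K$, the function $\Psi$ is bounded below by (4.4).

The set $\{\Psi\le\Psi(x_0)\}$ is closed in $E$. This is clear if $R=\infty$. In the other case $F\ge0$, so each point $x$ of this set satisfies $\|x-w\|\le\|v-w\|$, and therefore

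$$\|x-v\|\le2\|v-w\|\le\frac{2G(u)}{K-s}<R.$$

Ekeland's principle gives a point $x$ of this set which minimizes $\Psi+\varepsilon\|\cdot-x\|$ on the set, and hence on $U$. We have $x\ne w$, since $\Psi(w)=F(w)$. By (P), there are $x_n,y_n\to x$ and $x_n^*\in\partial_1f(x_n)$ with

$$x_n^*=-Kp_n-Lq_n+r_n,\qquad\limsup_n\|r_n\|\le\varepsilon,$$

where $p_n$ and $q_n$ are subgradients at $y_n$ of $\|\cdot-v\|$ and $\|\cdot-w\|$, respectively. Consequently $\limsup_n\|x_n^*\|\le K+L+\varepsilon$ and

$$\liminf_n\langle x_n^*,w-x_n\rangle\ge K\|x-v\|-K\|w-v\|+(L-\varepsilon)\|w-x\|.$$

Apply (4.2) to $(x_n,x_n^*)$ with $y=w$. By the lower semicontinuity of $g$,

$$\big(L-\varepsilon-\gamma-\theta(K+L+\varepsilon)\big)\|w-x\|\le G(w)-G(x)\le SG(w)\|w-x\|.$$

This contradicts (4.7).

(b) By (4.4), $\mu<1$. Let $x\in U\setminus\{v\}$ be such that $\sigma:=SF(x)<+\infty$. Then $x$ minimizes $F+\sigma\|\cdot-x\|$. Property (P) gives $x_n,y_n\to x$ and $x_n^*=-Kp_n+r_n\in\partial_1f(x_n)$, with $p_n$ as above and $\limsup_n\|r_n\|\le\sigma$. Passing to the limit in (4.2), we get

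$$G(x)\le G(y)+\big(\sigma+\gamma+\theta(K+\sigma)\big)\|y-x\|\quad\text{for all }y\in U.$$

Thus $SG(x)\le(1+\theta)\sigma+\gamma+\theta K<+\infty$, and (4.5) gives $(1-\mu)SG(x)\le(1+\theta)SF(x)$. By (4.4), the set $\{F\le F(u)\}$ is closed in $E$. We conclude by Lemma 2.4, with $F$ and $G$ exchanged.

(c) Let $\|u-v\|<R/2$ and let $K\to\infty$. If $g(u)$ is finite, then $G(u)/(K-s)\to\|u-v\|$, so (a) applies for large $K$ and $f(u)$ is finite. The converse follows from (b) in the same way. ∎

The second proposition replaces the mean value theorem. As in weak invariance arguments [3], we follow the segment approximately, here inside a tube of exponentially growing radius.

***Proposition 4.2*** *Let $T$, $x(\cdot)$ and $p$ be as in Lemma 3.1. Let $c>\int_0^bp$ be real, and let $\gamma\ge0$, $\varepsilon>0$. There is $\theta>0$ with the following property. If $f$ is lsc on $X$ and $\operatorname{dist}(x^*,T(x))\le\gamma+\theta\|x^*\|$ for all $x\in X$ and $x^*\in\partial_1f(x)$, then*

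$$\inf_{B(x(b),\varepsilon)\cap X}f\le f(v)+c+\gamma b\|e\|.$$

**Proof** Since $p$ is upper semicontinuous, there are a continuous $m>p$ and $\beta>0$ with $\int_0^bm+2\beta b\le c$. Take $r$ and $A$ from Lemma 3.1, and put

$$\Lambda=4A+\|e\|+1,\qquad d(t)=\theta\exp(\Lambda t),\qquad M(t)=\int_0^t\big(m+\gamma\|e\|+2\beta\big).$$

Choose $\theta\in\,]0,1[$ so small that $2d(b)<\min(r,\varepsilon)$ and $2A\gamma d(b)\le\beta$.

Let $f$ be as in the statement; we may suppose that $f(v)<+\infty$. If $\|x-x(t)\|\le2d(t)$ and $x^*\in\partial_1f(x)$, then (3.1), applied to almost nearest points $z^*\in T(x)$, gives

$$\begin{aligned}\langle x^*,e\rangle&\le m(t)+\|e\|(\gamma+\theta\|x^*\|)+2Ad(t)(\gamma+2\|x^*\|)\\&\le m(t)+\gamma\|e\|+\beta+(\Lambda-1)d(t)\|x^*\|.\end{aligned} \tag{4.8}$$

The set

$$Z=\{(x,t)\in X\times[0,b]:\ \|x-x(t)\|\le d(t),\ f(x)\le f(v)+M(t)\}$$

contains $(v,0)$ and is closed in $E\times\mathbb R$. Put $\sigma=(\|e\|+\Lambda d(b)+2)^{-1}$. Ekeland's principle, applied to $-t$, gives $(x,t)\in Z$ with

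$$t'-t\le\sigma\big(\|x'-x\|+|t'-t|\big)\quad\text{for all }(x',t')\in Z. \tag{4.9}$$

Suppose that $t<b$. For this fixed $t$, (4.8) holds on a neighborhood of $x$. By Lemma 2.2, for all small $\tau>0$ there is $y$ with

$$\|y-x-\tau e\|\le\Lambda d(t)\tau\le d(t+\tau)-d(t),$$

$$f(y)-f(x)\le\big(m(t)+\gamma\|e\|+\tfrac32\beta\big)\tau\le M(t+\tau)-M(t).$$

Then $(y,t+\tau)\in Z$, and (4.9) gives $\tau\le\sigma(\|e\|+\Lambda d(b)+1)\tau<\tau$, which is absurd. So $t=b$, and the point $x$ yields the conclusion. ∎

**Proof of Theorem 4.1** (a) We may suppose that $u\ne v$. With the notation of Definition 3.1, choose $b\in\,]0,1[$ such that $\|x(b)-u\|<\varepsilon/2$ and $g(x(b))<g(u)+\varepsilon/2$. Apply Proposition 4.2 with $T=\partial_2g$, with $c=g(x(b))-g(v)+\varepsilon/2$, and with $\varepsilon/2$ in place of $\varepsilon$.

(b) Let $g$ be cls at $a$. Choose $\kappa>0$ such that $\theta':=\theta+\kappa(1+\theta)<1$, and then $\rho$ and $r$ such that (3.2) holds on $B(a,5r)\subset X$. Combining (3.2) and (4.1), we see that every $f\in\mathcal F(\gamma,\theta)$ satisfies (4.2) on this ball, with the constants

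$$\gamma'=(1+\kappa)\gamma+\rho\quad\text{and}\quad\theta'. \tag{4.10}$$

Suppose that $\operatorname{dom}f$ meets $B(a,r)$. By density, this ball contains a point $v\in\operatorname{dom}\partial_1f\subset\operatorname{dom}g$. Inequality (4.2) at $x=v$ gives $g\ge g(v)-s\|\cdot-v\|$ on $B(v,4r)$ for some $s\geq0$. By Proposition 4.1(c), the two domains agree on $B(v,2r)\supset B(a,r)$. We have shown that

$$B(a,r)\cap\operatorname{dom}f\ \text{ is either empty or equal to }\ B(a,r)\cap\operatorname{dom}g. \tag{4.11}$$

Thus $\operatorname{dom}f\cap\operatorname{dom}g$ is open and closed in $\operatorname{dom}g$. It contains the nonempty set $\operatorname{dom}\partial_1f$, so it equals $\operatorname{dom}g$. If $g$ is cls at each point of $X$, then (4.11) at $a\in\operatorname{dom}f$ gives the reverse inclusion.

(c) The set $\operatorname{dom}g$ is star-shaped about any point of $\operatorname{dom}\partial_2g$. It is therefore connected, and (b) applies.

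We first prove a uniform continuity property. *Given $a\in\operatorname{dom}g$ and $\eta>0$, there is $\delta>0$ such that, for every $f\in\mathcal F(\gamma,\frac12)$ and $y\in B(a,\delta)$,*

$$f(y)\ge f(a)-\eta,\qquad\text{and}\qquad f(y)\le f(a)+\eta\ \text{ if }g(y)<g(a)+\delta. \tag{4.12}$$

As in (b), all these functions $f$ satisfy (4.2) on one ball $B[a,r]\subset X$, with the same constants (4.10). We may assume that $g$ is bounded below on this ball. Let $a_k$ be given by Lemma 2.1 for $g$ at $a$. For large $k$, apply Proposition 4.1 with

$$v=a_k,\qquad R=r/2,\qquad s=k,\qquad\ell_k=\frac{k+\gamma'}{1-\theta'},\qquad K=2\ell_k.$$

Then $\mu<1$ and $K-s\ge k$. Put

$$\delta_k=\|a-a_k\|+k^{-2},\qquad\eta_k=g(a)-g(a_k)+k^{-2}+2\ell_k\delta_k.$$

Both $\ell_k\delta_k$ and $\eta_k$ tend to $0$. For large $k$ and $y\in B(a,k^{-2})$, (4.3) gives

$$f(y)\ge f(a_k)-\ell_k\delta_k.$$

If moreover $g(y)<g(a)+k^{-2}$, then $G(y)\le\eta_k$, and Proposition 4.1(a) gives

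$$f(y)\le f(a_k)+\frac{2\eta_k}{1-\theta'}.$$

Both inequalities apply to $y=a$. Hence (4.12) holds with $\delta=k^{-2}$, for a large $k$ independent of $f$.

Now fix $u,v\in\operatorname{dom}g$ and put $\eta=\varepsilon/(4+\gamma)$. Take $\delta\le\eta$ such that (4.12) holds at both $u$ and $v$. By density, choose $v'\in\operatorname{dom}\partial_2g$ with $\|v'-v\|<\delta$ and $|g(v')-g(v)|<\delta$. Let $\theta\le1/2$ be given by (a) for $v'$, $u$ and $\delta$. For $f\in\mathcal F(\gamma,\theta)$ we obtain

$$\begin{aligned}f(u)&\le\inf_{B(u,\delta)}f+\eta\le f(v')+g(u)-g(v')+\gamma\|u-v'\|+\delta+\eta\\&\le f(v)+g(u)-g(v)+\gamma\|u-v\|+\varepsilon.\end{aligned}$$

Exchange $u$ and $v$, and keep the smaller of the two values of $\theta$.

(d) Fix $v\in\operatorname{dom}\partial g$. By convexity and (4.1), Proposition 4.1 applies with $R=\infty$ and $s=\operatorname{dist}(0,\partial g(v))$. In particular the domains are equal. We claim that, for $u\in\operatorname{dom}g$ and every $K>s$,

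$$|F(u)-G(u)|\le\frac{\theta+\mu}{1-\theta}\,G(u). \tag{4.13}$$

The upper bound on $F(u)-G(u)$ is Proposition 4.1(a). If $\mu<1$, the lower bound follows from Proposition 4.1(b). If $\mu\ge1$, it follows from (4.4), which gives

$$F(u)\ge\frac{1-\mu}{1-\theta}(K-s)\|u-v\|\ge\frac{1-\mu}{1-\theta}\,G(u).$$

With $K=s+\tau$, inequality (4.13) reads

$$|(f-g)(u)-(f-g)(v)|\le\frac1{1-\theta}\Big(2\theta+\frac{\gamma+\theta s}{\tau}\Big)\big(D+\tau\|u-v\|\big).$$

Taking the infimum over $\tau>0$ gives (1.4). ∎

A similar optimization produces a square root in the estimate of Daniilidis and Drusvyatskiy [2]. Their result concerns two continuous convex functions on a Hilbert space whose slopes differ by a bounded amount.

***Remark 4.1*** The integration result of [13, Theorem 4.1] follows, for arbitrary presubdifferentials. Let $g$ be sds, let $f$ be proper and lsc, and suppose that $\partial f\subset\partial_2g+\gamma\mathbb B$ on $X$ for a presubdifferential $\partial$.

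Let $T(x)$ be the set of weak-star cluster points of bounded sequences $z_n^*\in\partial_2g(x_n)$ with $x_n\to x$. By weak-star compactness, $\hat\partial f\subset T+\gamma\mathbb B$. Also $T^\natural=(\partial_2g)^\natural$, since an inequality $\langle z^*,e+\alpha(y-x)\rangle\le q$ on an open ball passes to such cluster points. So the proof of (a) applies to $\partial_1=\hat\partial$ and $T$, for every $\varepsilon>0$. By lower semicontinuity,

$$f(u)+g(v)\le f(v)+g(u)+\gamma\|u-v\|\quad\text{for }v\in\operatorname{dom}\partial f,\ u\in\operatorname{dom}g.$$

As in [13], the density property extends this to all $v\in\operatorname{dom}f$. Equality of the domains and (1.2) follow.

We turn to sharpness. In the next three examples, both operators are the Fréchet subdifferential.

***Example 4.1*** The range $\theta<1$ in (b) and (d) is optimal, since for $g=0$ every proper lsc function belongs to $\mathcal F(0,1)$.

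For any $\gamma,s\ge0$ and $\theta<1$, equality occurs in (1.4). Take $E=\mathbb R$, $g(x)=-sx$, $f(x)=-\frac{s+\gamma}{1-\theta}x$ and $u>v$.

***Example 4.2*** The order $\sqrt\theta$ in (1.4) is optimal. Give $\mathbb R^2$ the $\ell^1$ norm. For $\gamma>0$, $\theta\in\,]0,1[$ and $M\ge\gamma$, put $b=\theta M/(2\gamma)$ and

$$g(x)=M(bx_1-x_2)^+,\qquad f(x)=\gamma(x_1+x_2)+(M+2\gamma)(bx_1-x_2)^+.$$

A subgradient of $f$ at $x$ has the form $x^*=(\gamma,\gamma)+t(b,-1)$ with $0\le t\le M+2\gamma$, and then $z^*=\min(t,M)(b,-1)$ belongs to $\partial g(x)$. If $t\le M$, then $\|x^*-z^*\|_\infty=\gamma$. If $t=M+m$ with $0<m\le2\gamma$, then

$$\|x^*-z^*\|_\infty=\gamma+\theta\,\frac{mM}{2\gamma}\le\gamma+\theta(M+m-\gamma)\le\gamma+\theta\|x^*\|_\infty.$$

The first inequality is affine in $m$ and holds at $m=0$ and $m=2\gamma$. So $f\in\mathcal F(\gamma,\theta)$.

For $v=0$ and $u=(1,0)$ we have $s=0$, $D=\theta M^2/(2\gamma)$ and

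$$(f-g)(u)-(f-g)(v)=\gamma+\sqrt{2\gamma\theta D}.$$

Let $\theta\downarrow0$, choosing $M$ so that $D$ stays fixed. The right side of (1.4) is then $\gamma+2\sqrt{2\gamma\theta D}+O(\theta)$. Its leading error term is therefore optimal up to a factor $2$.

***Example 4.3*** The cls assumption cannot be omitted in (b) or (c), and the infimum in (a) cannot be replaced by $f(u)$. On $X=\mathbb R$, let

$$g(x)=-\sqrt x+x\sin(1/x)\ \text{ for }x>0,\qquad g(0)=0,\qquad g(x)=+\infty\ \text{ for }x<0.$$

This function is continuous on $[0,+\infty[$, is $C^1$ on $]0,+\infty[$, and has no Fréchet subgradient at $0$. Hence it is sds.

Given $\theta\in\,]0,1[$, put $f(x)=g(x)+\frac\theta2\int_x^1|g'|$ for $x>0$, and $f(x)=+\infty$ for $x\le0$. Since $g$ has infinite variation near $0$, we have $f(x)\to+\infty$ as $x\downarrow0$, so $f$ is lsc. Moreover $|f'-g'|=\frac\theta2|g'|\le\theta|f'|$ on $]0,+\infty[$. Thus $f\in\mathcal F(0,\theta)$, although $0\in\operatorname{dom}g\setminus\operatorname{dom}f$.

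In linear perturbation theory the error is usually measured against the unperturbed operator. With that convention the threshold depends on the space.

***Corollary 4.1*** *Let $f,g$ be proper and lsc on $E$, with $g$ convex, and let $\gamma,\vartheta\ge0$. Assume that for all $x\in E$ and $x^*\in\partial_1f(x)$ there is $z^*\in\partial g(x)$ with*

$$\|x^*-z^*\|\le\gamma+\vartheta\|z^*\|.$$

*Then $\operatorname{dom}f=\operatorname{dom}g$ if $\vartheta<1/2$, and also if $E$ is a Hilbert space and $\vartheta<1$. The conclusion can fail for $\vartheta=1/2$ in $L^1[0,1]$ and for $\vartheta=1$ in $\mathbb R$.*

**Proof** For $\vartheta<1$, the triangle inequality gives $\|x^*-z^*\|\le(\gamma+\vartheta\|x^*\|)/(1-\vartheta)$. So Theorem 4.1(d) applies if $\vartheta<1/2$.

In a Hilbert space, fix $t\in\,]\vartheta,1[$ and use the identity

$$\|x^*-(1-t^2)z^*\|^2-t^2\|x^*\|^2=(1-t^2)\big(\|x^*-z^*\|^2-t^2\|z^*\|^2\big).$$

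If $(t-\vartheta)\|z^*\|\ge\gamma$, the right side is nonpositive. Otherwise $z^*$ and $x^*$ are bounded by a constant depending only on $\gamma,\vartheta,t$. Hence (4.1) holds for $(1-t^2)g$, with $\theta=t$ and a new constant $\gamma$, and Theorem 4.1(d) applies again.

The counterexamples use convex functions and the convex subdifferential. In $L^1[0,1]$, let $f$ be the indicator function of $\{0\}$ and let $g$ be that of the line of constants. Then $\partial g(0)=\{z^*\in L^\infty:\int z^*=0\}$. Let $x^*\in L^\infty$ have integral $a$; by symmetry we may suppose that $a\ge0$. Choose a set $A\subset\{x^*\ge a\}$ of measure $\eta\in\,]0,1/2[$, and put

$$a'=\frac a{1-2\eta},\qquad z^*=x^*+a'(2\cdot\mathbf 1_A-1).$$

Then $\int z^*=0$, $\|x^*-z^*\|=a'$ and $\|z^*\|\ge a+a'$. For small $\eta$ this gives $\|x^*-z^*\|\le1+\frac12\|z^*\|$, although the domains differ.

In $\mathbb R$, take $g(x)=1/x$ on $]0,+\infty[$ and $f(x)=-\sqrt x$ on $[0,+\infty[$, both equal to $+\infty$ elsewhere. Then $\partial f(0)=\varnothing$ and $|f'-g'|\le1+|g'|$ on $]0,+\infty[$, while $0\in\operatorname{dom}f\setminus\operatorname{dom}g$. ∎

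## References

[1] F. H. Clarke, *Optimization and Nonsmooth Analysis.* Wiley, New York, 1983.

[2] A. Daniilidis and D. Drusvyatskiy, *The slope robustly determines convex functions.* arXiv:2303.16277.

[3] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, *Nonsmooth Analysis and Control Theory.* Springer, New York, 1998.

[4] I. Ekeland, *On the variational principle.* J. Math. Anal. Appl. **47**(1974), 324–353.

[5] M. Fabian, *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss.* Acta Univ. Carolin. Math. Phys. **30**(1989), 51–56.

[6] M. Ivanov, M. Konstantinov and N. Zlateva, *Subdifferential determination of a primal lower regular function on a Banach space.* arXiv:2502.13466.

[7] M. Ivanov and N. Zlateva, *Slopes and the Moreau–Rockafellar theorem.* J. Convex Anal. **32**(2025), 359–374.

[8] T. Kato, *Perturbation Theory for Linear Operators.* Springer, Berlin, 1966.

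[9] M. Lassonde, *Links between functions and subdifferentials.* arXiv:1802.06303.

[10] R. A. Poliquin, *Integration of subdifferentials of nonconvex functions.* Nonlinear Anal. **17**(1991), 385–398.

[11] R. T. Rockafellar, *On the maximal monotonicity of subdifferential mappings.* Pacific J. Math. **33**(1970), 209–216.

[12] L. Thibault and D. Zagrodny, *Integration of subdifferentials of lower semicontinuous functions on Banach spaces.* J. Math. Anal. Appl. **189**(1995), 33–58.

[13] ———, *Enlarged inclusion of subdifferentials.* Canad. Math. Bull. **48**(2005), 283–301.

[14] ———, *Subdifferential determination of essentially directionally smooth functions in Banach space.* SIAM J. Optim. **20**(2010), 2300–2326.

[15] ———, *Determining functions by slopes.* Commun. Contemp. Math., doi:10.1142/S0219199722500146.

[16] D. Zagrodny, *Approximate mean value theorem for upper subderivatives.* Nonlinear Anal. **12**(1988), 1413–1428.
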